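\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ph}{\varphi}

\begin{document}

\title{A Selection Theorem for Stable Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p>2$, and select at random about $N^{2/p}$ members of a uniformly bounded
orthonormal system of $N$ real or complex functions. With probability as close
to $1$ as desired, their span satisfies stable phase retrieval with a constant
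independent of $N$, provided that for each fixed $s$ the spans of $s$ selected
functions do so. The latter constants may grow arbitrarily fast with $s$.
The proof rests on a central limit theorem that holds simultaneously for all
functions in the span.
\end{abstract}

\maketitle

Let $(X,\mu)$ be a probability space, and let $\K$ be $\R$ or $\CC$.
A subspace $V\subset L^q(\mu,\K)$ is said to satisfy $L^q$-stable phase retrieval
($L^q$-SPR) with constant $C$ if
\begin{equation}\label{SPR}
\min_{z\in\K,\ |z|=1}\norm{f-zg}_q\le C\big\|\,|f|-|g|\,\big\|_q
\quad\forall\,f,g\in V.
\end{equation}
In finite dimensions such an inequality follows from uniqueness alone.
The problem is to obtain a constant that does not depend on the dimension.

Calderbank, Daubechies, Freeman, and Freeman \cite{CDFF} found the first
infinite-dimensional subspaces of real $L^2$ satisfying \eqref{SPR}.
Christ, Pineau, and Taylor \cite{CPT} gave a criterion for the span of a real or
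complex orthonormal system, whose main hypothesis is that the products
$\ph_i\overline{\ph_j}$, suitably centered, are again orthogonal.
They applied it to independent variables, to lacunary dilates of a trigonometric
polynomial, and to systems built from Rudin's $\Lambda(4)$ and $\Lambda(6)$ sets.
Freeman, Oikhberg, Pineau, and Taylor \cite{FOPT} developed the analogy with
$\Lambda(p)$ sets, and showed that every infinite-dimensional subspace of $L^q$,
$q<\infty$, without almost disjoint sequences has a further infinite-dimensional
subspace satisfying SPR. That theorem gives no information on size.
Abdalla, de Dios Pont, Ramos, and Taylor \cite{ADRT} have characterized $L^2$-SPR
for spans of independent centered real random variables.

The hypotheses of \cite{CPT} force the $L^4$ and $L^2$ norms to be equivalent on $V$.
For spaces of trigonometric polynomials of degree $N$, this limits the dimension
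to $O(N^{1/2})$. In the theory of $\Lambda(p)$ sets, the dependence on even exponents
and on arithmetic identities was removed by Bourgain \cite{bourgain}, whose selection
theorem applies to every bounded orthonormal system and every $p>2$.
This paper proves a selection theorem for stable phase retrieval in the same generality.

\medskip
Fix $p\in(2,\infty)$, $M\ge1$, and $\kappa\in(0,1)$. All constants may depend on
these three parameters. By a \emph{system} we mean an orthonormal family
$\ph_1,\dots,\ph_N\in L^2(\mu,\K)$ with $|\ph_j|\le M$.
For $S\subset\{1,\dots,N\}$ let $V_S$ be the span over $\K$ of $\{\ph_j:j\in S\}$.
Let $\Lambda$ be the random set that contains each index independently with probability
\[ \delta=N^{2/p-1}. \]
Bourgain's theorem, in the probabilistic form in which it is proved in
\cite{bourgain} and \cite{talagrand}, provides $A=A(p,M,\kappa)$ such that with
probability at least $1-\kappa/2$,
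\begin{equation}\label{Lp}
\Big\|\sum_{\lambda\in\Lambda}c_\lambda\ph_\lambda\Big\|_p\le A\norm{c}_2
\quad\forall\,c\in\CC^\Lambda.
\end{equation}
See \cite{BIK} for a recent proof with polynomially small failure probability.

Phase retrieval requires some further hypothesis, since all the $\ph_j$ might have
the same modulus. Ours concerns only sums with a bounded number of terms.
Given positive numbers $C_1,C_2,\dots$ and an integer $K$, it reads
\begin{equation}\label{H}
\text{$V_S$ satisfies $L^2$-SPR with constant $C_s$ whenever $S\subset\Lambda$ and $|S|=s\le K$.}
\end{equation}

\begin{theorem}\label{thm:main}
For every sequence $(C_s)$ there exist $K,C,N_0$ with the following property.
For any real or complex system with $N\ge N_0$, with probability at least $1-\kappa$,
hypothesis \eqref{H} implies
\begin{equation}\label{main}
\min_{z\in\K,\ |z|=1}\norm{f-zg}_p\le C\big\|\,|f|-|g|\,\big\|_1
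\quad\forall\,f,g\in V_\Lambda.
\end{equation}
In particular, it implies that $V_\Lambda$ satisfies $L^q$-SPR with constant $C$ for all $q\in[1,p]$.
\end{theorem}

Conversely, \eqref{main} implies \eqref{H} with $C_s=C$.
No restriction is placed on the growth of $C_s$, so the hypothesis can often be
verified by compactness from a uniqueness statement. It holds, for instance, if for
each $s$ the products $\ph_i\overline{\ph_j}$ formed from any $s$ of the functions
(with $i\le j$ in the real case) are uniformly linearly independent.
Taking $p$ close to $2$ then gives $L^2$-SPR in dimension $N^{1-\varepsilon}$.

Here is a complex example, in which the lacunary dilations of
\cite[Example 2]{CPT} are replaced by a set of polynomial density.

\begin{example}\label{ex:dilates}
Let $P(x)=\sum_{l=1}^D\alpha_le^{2\pi ilx}$ have norm $1$ in $L^2([0,1],\CC)$ and
nonconstant modulus, and let $\ph_j(x)=P((2Dj+1)x)$. For large $N$, with probability
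at least $1-\kappa$, \eqref{main} holds with a constant independent of $N$.
\end{example}

The exponent $2/p$ cannot be increased. Indeed, an $n$-dimensional space of
trigonometric polynomials of degree $O(N)$ contains $f$ with $\norm f_2=1$ and
$\norm f_\infty\ge n^{1/2}$. Then $\norm f_p\ge cn^{1/2}N^{-1/p}$, so \eqref{main}
with $g=0$ forces $n=O(N^{2/p})$.

\medskip
The principal ingredient is a description of the distributions of all elements of
$V_\Lambda$. It requires no hypothesis on the system. Put
\[ k=\Big\lfloor\frac p{p-2}\Big\rfloor. \]
For $F=\sum_{\lambda\in\Lambda}c_\lambda\ph_\lambda$ with $c_\lambda\in\CC^d$, write
$F_S=\sum_{\lambda\in S}c_\lambda\ph_\lambda$.

\begin{theorem}\label{thm:clt}
For every $d\ge1$ and $\eta>0$ there exist $K,N_0$ such that for any system with
$N\ge N_0$, the following holds with probability at least $1-\kappa$.
For every $F=\sum_{\lambda\in\Lambda}c_\lambda\ph_\lambda$ with $c_\lambda\in\CC^d$ and
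$\norm F_2\le1$, there are a set $S$ indexing at most $K$ of its largest coefficients
and a partition of $\Lambda\setminus S$ into sets $\Gamma$ of cardinality at most $k$ such that
\begin{equation}\label{clt}
\Big|\int H(F)\,d\mu-\E\int H\Big(F_S+\sum_\Gamma g_\Gamma F_\Gamma\Big)\,d\mu\Big|\le\eta
\end{equation}
for all $1$-Lipschitz $H$ with $|H|\le1$. Here the $g_\Gamma$ are independent standard
real Gaussian variables.
\end{theorem}

We call the sets $\Gamma$ \emph{clusters}. For $p>4$ they are singletons.
For smaller $p$ they record short patterns in $\Lambda$, such as the many pairs of
consecutive frequencies that survive the selection from the trigonometric system when $p<4$.

Mixtures of Gaussians are familiar as limits along very thin subsequences
\cite{aldous}, and sums over random subsets of an orthonormal system, with prescribed
coefficients, are studied in \cite{BG}. In Theorem~\ref{thm:clt} the set has
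polynomial density and the coefficients are chosen after it.

The same method yields an uncertainty principle.

\begin{theorem}\label{thm:zygmund}
For every $\gamma>0$ and every sequence $(t_s)$ of positive numbers there exist
$K,N_0$ and $c>0$ such that for any system with $N\ge N_0$, the following holds with
probability at least $1-\kappa$. Suppose that $\mu(|f|\le t_s)\le1/s$ whenever
$s\le K$ and $f\in V_\Lambda$ has at most $s$ terms and $\norm f_2=1$. Then
\begin{equation}\label{zygmund}
\int_E|f|^2\,d\mu\ge c\norm f_2^2
\quad\text{for all $f\in V_\Lambda$ and all $E$ with $\mu(E)\ge\gamma$.}
\end{equation}
\end{theorem}

The hypothesis is automatic for the trigonometric system; see Example~\ref{ex:exp}.
For that system, Nazarov \cite{nazarov} proved \eqref{zygmund} for spectra in which
nonzero differences have boundedly many representations. Such spectra have
$O(N^{1/2})$ elements in $[1,N]$. Mikheev \cite{mikheev} proved that a nonzero function
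with $\Lambda(p)$ spectrum, $p>2$, cannot vanish on a set of positive measure.
The point of \eqref{zygmund} is that the constant depends on $E$ only through its measure.

\medskip
We now prepare the proofs. Apart from \eqref{Lp}, randomness is used only to ensure
that a function of a few of the $\ph_j$ cannot single out many elements of $\Lambda$.
Counting arguments of this kind go back to \cite{bourgain}. For $h\in L^2(\mu,\CC)$ define seminorms by
\[ [h]_j^2=\Big|\int h\ph_j\Big|^2+\Big|\int h\overline{\ph_j}\Big|^2,
\qquad [h]_{ij}^2=[h\ph_i]_j^2+[h\overline{\ph_i}]_j^2. \]
Then $[h]_{ij}=[h]_{ji}$, and Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_j[h]_j^2\le2\norm h_2^2,\qquad
\sum_j[h]_{ij}^2\le4\min\big(\norm h_\infty,M\norm h_2\big)^2.
\end{equation}

For positive integers $m,L$, let $\cF(m,L)$ consist of all functions $H(f_1,\dots,f_L)$,
where $H:\CC^L\to\CC$ is $L$-Lipschitz, $|H|\le1$, $\norm{f_i}_2\le L$, and the $f_i$
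lie in the complex span of one common set of at most $m$ of the functions
$\ph_1,\dots,\ph_N$. Fix a $1/L$-net $\cN(m,L)\subset\cF(m,L)$ for the $L^2$ norm,
of minimal cardinality. These sets do not depend on $\Lambda$.

\begin{definition}
Let $C_0$ be a large constant depending only on $p$. The set $\Lambda$ is
$L$-typical if it has the following three properties.
\begin{enumerate}
\item[(T1)] Let $m\le m'$ and $\Psi\in\cN(m,L)$. Let $f=1$, or let
$f=\re\sum b_j\ph_j$ with at most $m'$ terms and $\norm b_2\le1$.
Then there is $E\subset\Lambda$ with $|E|\le C_0m'$ and
$\sum_{\lambda\in\Lambda\setminus E}[\Psi f]_\lambda^2\le\delta^{1/4}$.
\item[(T2)] Let $m\ge1$, $r\le L$, and $\Psi_1,\dots,\Psi_r\in\cN(m,L)$. Join distinct
indices $i,j$ if $\max_l[\Psi_l]_{ij}>1/L$. Then there is $E\subset\Lambda$ with
$|E|\le C_0rm$ such that all components of the graph induced on $\Lambda\setminus E$
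have at most $k$ vertices.
\item[(T3)] Let $m\le L$. There are no distinct $\lambda_1,\dots,\lambda_{(k+1)m}\in\Lambda$
such that for each $i>m$, some $L$-Lipschitz $H_i$ with $|H_i|\le1$ satisfies
$[H_i(\ph_{\lambda_1},\dots,\ph_{\lambda_{i-1}})]_{\lambda_i}>1/L$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typical}
For each $L$, the probability that $\Lambda$ is $L$-typical tends to $1$ as
$N\to\infty$, uniformly over all systems.
\end{lemma}

\begin{proof}
Functions with $L^2$ norm at most $L$ are bounded outside a set of small measure,
and the functions $H$ form a totally bounded family on each ball.
Choosing a support, a net for the coefficients, and a net for $H$ therefore gives
$|\cN(m,L)|\le(C_LN)^m\le N^{2m}$ for large $N$.

For (T1), fix $h$ with $\norm h_2\le1$ and put $a=\delta^{1/2}/m'$.
At most $2/a$ indices satisfy $[h]_j^2>a$. The probability that $C_0m'$ of them belong
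to $\Lambda$ is at most $(2e\delta^{1/2}/C_0)^{C_0m'}\le N^{-10m'}$.
The sum of $[h]_j^2/a$ over the other indices in $\Lambda$ is a sum of independent
variables with values in $[0,1]$, and has mean at most $2\delta/a$.
It exceeds $\delta^{1/4}/4a$ with probability at most
\[ \exp\big(4\delta/a-\delta^{1/4}/4a\big)\le\exp(-m'\delta^{-1/4}/8)\le N^{-10m'}. \]
Apply this to $h=\Psi f$, with $f$ in a $1/N$-net. There are at most $N^{7m'}$ such
products. Summing over $m'$, and using \eqref{bessel} to pass from the net to all $f$, gives (T1).

For (T2), note that $N\delta^{k+1}=N^{-2c}$ with $c=c(p)>0$, by the choice of $k$.
The graph has degrees at most $4L^3$, so it has at most $C_LN$ connected sets of $k+1$
vertices. The probability that $\Lambda$ contains $j$ disjoint such sets is at most
$(C_LN\delta^{k+1})^j\le N^{-cj}$. Take $j=\lceil4rm/c\rceil$ and sum over the at most
$N^{2rm}$ graphs, and then over $r,m$. Outside the resulting exceptional event, the
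union of a maximal disjoint family of these sets in $\Lambda$ serves as $E$.

For (T3), once $\lambda_1,\dots,\lambda_{i-1}$ are given, total boundedness and
\eqref{bessel} leave at most $C_L$ choices for $\lambda_i$ when $i>m$.
The expected number of forbidden tuples is thus $O_L(N^m\delta^{(k+1)m})$, which tends to $0$.
\end{proof}

It now suffices to prove each theorem for all $L$-typical sets satisfying \eqref{Lp}
with $N\ge L$, for some sufficiently large $L$. We argue by contradiction.
Accordingly, \emph{from here on we are given, for each $L=1,2,\dots$, a system with
$N\ge L$ and an $L$-typical set $\Lambda$ satisfying \eqref{Lp}.}
Objects attached to these systems depend on $L$ unless they are called fixed.
Limits and the notation $o(1)$ refer to a fixed nonprincipal ultrafilter on the indices $L$.
An estimate proved for every sequence of choices holds uniformly over those choices,
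since one may take a worst choice for each $L$.

Let $\Omega$ be the ultraproduct of the probability spaces, with its Loeb measure,
and let $\Lambda^*$ be the ultraproduct of the sets $\Lambda$.
Each $\lambda\in\Lambda^*$ defines a bounded function $\ph_\lambda$ on $\Omega$,
and the joint law of finitely many of these is the limit of the corresponding joint laws.
In particular they are orthonormal. Let $W$ be their closed span over $\K$ in $L^2(\Omega)$.
Inequality \eqref{Lp} holds in $W$, and in $W^d$ by Minkowski's inequality.
The \emph{spectrum} of an element of $W^d$ is the countable set of indices with nonzero coefficients.
Observe that $W$ retains only those coefficients that do not tend to zero.
The first of the next two propositions accounts for the others.

\begin{proposition}\label{prop:clt}
Fix $d$. Let $F=\sum_{\lambda\in\Lambda}c_\lambda\ph_\lambda$ with $c_\lambda\in\CC^d$ and
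$\norm F_2\le1$, and let $K\to\infty$. There are $r\le K$ with $r\to\infty$ and a
partition of $\Lambda\setminus S$ into sets of cardinality at most $k$, where $S$
indexes the $r$ largest coefficients, such that $F$ and
$F_S+\sum_\Gamma g_\Gamma F_\Gamma$ have the same limit law.
\end{proposition}

Here $S=\Lambda$ if $r\ge|\Lambda|$.

\begin{proposition}\label{prop:unique}
Suppose that $|f|=|g|$ implies $f=zg$ with $|z|=1$ for all $f,g\in W$ with finite spectra.
Then the same implication holds for all $f,g\in W$.
\end{proposition}

We first deduce Theorems~\ref{thm:clt} and \ref{thm:main} from these propositions.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Otherwise, for each $L$ we could choose a system, a set, and a function $F$ for which
the conclusion fails with $K=L$. The laws in \eqref{clt} have second moments at most $1$,
and the bounded Lipschitz distance metrizes weak convergence.
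This contradicts Proposition~\ref{prop:clt}.
\end{proof}

In the other applications of Proposition~\ref{prop:clt} we choose $K$ as follows.
Let $\lambda^1,\lambda^2,\dots\in\Lambda^*$ index the coefficients of $F$ in decreasing
order of modulus, put $c^i=\lim c_{\lambda^i}$, and let $K\to\infty$ so slowly that
$\sum_{i\le K}|c_{\lambda^i}-c^i|^2\to0$. Then $F_S$ converges in law, jointly with any
finitely many $\ph_\lambda$, to
\[ F_\infty=\sum_ic^i\ph_{\lambda^i}\in W^d. \]
Omitting clusters with $F_\Gamma=0$, we write
\begin{equation}\label{weights}
\beta^2=\sum_\Gamma\norm{F_\Gamma}_2^2,\qquad
\pi_\Gamma=\beta^{-2}\norm{F_\Gamma}_2^2,\qquad
P_\Gamma=F_\Gamma/\norm{F_\Gamma}_2.
\end{equation}

We also use the reduction to orthogonal pairs from \cite{FOPT}.
Call $(f,g)$ a \emph{normalized pair} if $f\perp g$ and $\norm f_2^2+\norm g_2^2=1$.
If $\norm{\,|f|-|g|\,}_q\ge c$ for all normalized pairs in a subspace, then
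$\min_{|z|=1}\norm{f-zg}_2\le c^{-1}\norm{\,|f|-|g|\,}_q$ throughout that subspace.
To see this, assume $\langle f,g\rangle\ge0$ and write $f=u+v$, $g=u-v$ with $v\ne0$.
For $t=\norm v_2/\norm u_2\le1$, the functions $tu\pm v$ are orthogonal and their
squared norms add up to $\norm{f-g}_2^2$. Moreover
\[ \big|\,|tu+v|-|tu-v|\,\big|=\frac{4|\re u\bar v|}{|u+v/t|+|u-v/t|}\le\big|\,|f|-|g|\,\big|, \]
because the denominator is an even convex function of $1/t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the theorem fails, then by this reduction and \eqref{Lp} we may suppose that
\eqref{H} holds with $K=L$, and that there are normalized pairs $F=(f,g)$ in $V_\Lambda$
with $\norm{\,|f|-|g|\,}_1\to0$. By \eqref{Lp} the same is true in $L^2$, so the Gram
matrix of the components of $F$ tends to $\frac12I$.
Define a real bilinear form on $\K^2$ by
\begin{equation}\label{Q}
Q(z,w)=\re(z_1\overline{w_1}-z_2\overline{w_2}).
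\end{equation}
By \eqref{H}, the hypothesis of Proposition~\ref{prop:unique} holds.
We will contradict its conclusion by finding $F'\in W^2$ with $Q(F',F')=0$ and
invertible Gram matrix.

Let $G=F_S+\sum g_\Gamma F_\Gamma$ be given by Proposition~\ref{prop:clt}.
Since $Q(F,F)\to0$ in measure, $Y=Q(G,G)$ tends to $0$ in probability.
At each point of $X$, $Y$ is a polynomial of degree at most two in the Gaussians, so
$\E Y^4\le81(\E Y^2)^2$. The Paley--Zygmund inequality shows that
\[ \E Y^2=\Big(Q(F_S,F_S)+\sum_\Gamma Q(F_\Gamma,F_\Gamma)\Big)^2
+4\sum_\Gamma Q(F_S,F_\Gamma)^2+2\sum_{\Gamma,\Gamma'}Q(F_\Gamma,F_{\Gamma'})^2 \]
tends to $0$ in measure. The matrix $(Q(F_\Gamma,F_{\Gamma'}))$ has rank at most $4$,
so its trace norm is at most twice its Hilbert--Schmidt norm. Consequently each of
\begin{equation}\label{four}
Q(F_S,F_S),\quad\sum_\Gamma|Q(F_\Gamma,F_\Gamma)|,\quad
\sum_\Gamma Q(F_S,F_\Gamma)^2,\quad\sum_{\Gamma,\Gamma'}Q(F_\Gamma,F_{\Gamma'})^2
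\end{equation}
tends to $0$ in measure.

If $\beta\to0$, take $F'=F_\infty$. Otherwise choose $\Gamma_1,\dots,\Gamma_{100}$
independently with the probabilities $\pi_\Gamma$ of \eqref{weights}, and set
\[ \widetilde F=F_S+\frac\beta{10}\sum_{i=1}^{100}P_{\Gamma_i}. \]
By \eqref{four}, every term in the expansion of $Q(\widetilde F,\widetilde F)$ tends to
$0$ in probability, jointly in the point of $X$ and the sample.
Since $r\to\infty$ we have $\max\pi_\Gamma\to0$, so the sampled clusters are distinct
with probability $1-o(1)$. In that case the Gram matrix of $\widetilde F$ is that of
$F_S$ plus $\beta^2$ times the average of those of the $P_{\Gamma_i}$.
This last expression has expectation equal to the Gram matrix of $F$, and variance at
most $1/100$ in the Hilbert--Schmidt norm.
We can therefore choose the samples so that $Q(\widetilde F,\widetilde F)\to0$ in measure
and the Gram matrices of $\widetilde F$ and $F$ differ by at most $1/5$.
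As $\widetilde F-F_S$ has at most $100k$ terms, the limit of $\widetilde F$ is an
element $F'\in W^2$ with the required properties.
\end{proof}

\medskip
We turn to Proposition~\ref{prop:unique}. Truncating an infinite series is of no use
here, because nothing is assumed about the size of $C_s$. Instead we extract from its
tails a sum of at most $k$ terms that solves the linearized equation.
Call $P\in W^d$ \emph{short} if $\norm P_2=1$ and its spectrum has at most $k$ elements.
For $\Sigma\subset\Lambda^*$ let $\mathcal A_\Sigma$ be the $\sigma$-algebra generated
by $\{\ph_\lambda:\lambda\in\Sigma\}$. The limit system has three properties.

\begin{enumerate}
\item[(W1)] Every finite subset of $\Lambda^*$ lies in a finite set $S$ that is
\emph{closed}, in the sense that $\E(\ph_\lambda\mid\mathcal A_S)=0$ for all $\lambda\notin S$.
\item[(W2)] Let $\Psi_1,\dots,\Psi_r$ be bounded Lipschitz functions of finitely many
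$\ph_\lambda$. After removal of a finite set, $\Lambda^*$ can be partitioned into sets
of cardinality at most $k$ so that $[\Psi_l]_{\lambda\nu}=0$ for all $l$ whenever
$\lambda,\nu$ lie in different sets.
\item[(W3)] Let $\Sigma$ be countable, and let $P_1,P_2,\dots$ be short vectors whose
spectra eventually omit each element of $\Sigma$. Let $H(\omega,z)$ be
$\mathcal A_\Sigma$-measurable in $\omega$ and continuous in $z$.
If $H(\cdot,P_j)\to0$ in measure, then $H(\cdot,P)=0$ for some short $P$ with spectrum
disjoint from $\Sigma$.
\end{enumerate}

To prove (W1), start with $m\ge1$ indices and keep adjoining an index that violates
closedness. Each violation is witnessed by a bounded Lipschitz function, so by (T3)
the process stops before reaching $(k+1)m$ indices. This is analogous to the bounded
closures in the work of Shelah and Spencer \cite{SS} on sparse random graphs.
Property (W2) follows from (T2), since replacing $\Psi_l$, suitably normalized, by the
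nearest element of the net changes $[\Psi_l]_{\lambda\nu}$ by at most $2M/L$.
For (W3), pass to a subsequence along which the joint laws of $P_j$ and
$(\ph_\lambda)_{\lambda\in\Sigma}$ converge. At stage $L$ use the $L$th representative of
$P_{j(L)}$, with $j(L)\to\infty$ sufficiently slowly. This defines a short vector $P$
with spectrum disjoint from $\Sigma$ that realizes the limit law.
The law of $(\ph_\lambda)_{\lambda\in\Sigma}$ does not depend on $j$, so approximation of
$H$ by continuous functions gives $H(\cdot,P)=0$.

Let $F\in W^d$ have infinite spectrum, contained in a countable set $\Sigma$.
By (W1) there are finite closed sets $S_1\subset S_2\subset\cdots$ whose union contains
$\Sigma$. Define
\begin{equation}\label{tails}
T_j=F-F_{S_j},\qquad\tau_j=T_j/\norm{T_j}_2.
\end{equation}
Then $\norm{T_j}_2\to0$ as $j\to\infty$, and $\E(T_j\mid\mathcal A_{S_j})=0$.

\begin{lemma}\label{lem:extract}
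Let $w$ be a bounded $\mathcal A_\Sigma$-measurable function with values in the
real-linear maps $\K^d\to\R^r$. If $\norm{w\tau_j}_1\to0$, then $wP=0$ for some short $P$
with spectrum disjoint from $\Sigma$.
\end{lemma}

\begin{proof}
By \eqref{Lp}, $\norm{w\tau_j}_2\to0$. Let $\theta>0$. By \eqref{Lp} and H\"older's
inequality there is a bounded Lipschitz function $w'$ of finitely many $\ph_\lambda$
such that $\norm{(w-w')\tau}_2\le\theta\norm\tau_2$ for all $\tau\in W^d$.
Apply (W2) to the pairwise products of the real matrix entries of $w'$.
For large $j$ the spectrum of $\tau_j$ avoids the removed set, and hence
\[ \sum_\Gamma\norm{w'(\tau_j)_\Gamma}_2^2=\norm{w'\tau_j}_2^2\le4\theta^2, \]
where $\Gamma$ runs over the partition. One of the $(\tau_j)_\Gamma$, once normalized,
is a short vector $P$ with $\norm{wP}_2\le3\theta$ and spectrum disjoint from $S_j$.
Let $\theta\to0$ and $j\to\infty$, and apply (W3).
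\end{proof}

\begin{lemma}\label{lem:linearize}
Let $Q$ be any symmetric real bilinear form on $\K^d$. Let $F\in W^d$ have infinite
spectrum, and let $P_1,\dots,P_r\in W^d$, $r\ge0$, have finite spectra and satisfy $Q(F,P_i)=0$.
Then there is a short $P$, with spectrum disjoint from those of $F$ and the $P_i$, such
that $Q(P,P_i)=0$ for all $i$. If $Q(F,F)=0$, one can also require $Q(F,P)=0$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the union of the spectra, and let $j$ be so large that the $P_i$ are
$\mathcal A_{S_j}$-measurable. Taking the conditional expectation of $Q(F,P_i)=0$ gives
$Q(F_{S_j},P_i)=0$, and hence $Q(\tau_j,P_i)=0$. If $Q(F,F)=0$ then
\[ Q(F_{S_j},F_{S_j})+2Q(F_{S_j},T_j)+Q(T_j,T_j)=0. \]
The middle term has conditional expectation zero, so the first has $L^1$ norm
$O(\norm{T_j}_2^2)$. Since $2Q(F,T_j)=Q(T_j,T_j)-Q(F_{S_j},F_{S_j})$, it follows that
$\norm{Q(F,\tau_j)}_1\to0$. Apply Lemma~\ref{lem:extract} to the map whose components
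are $z\mapsto Q(z,P_i)$ and, in the second case, $z\mapsto Q(z,F)/(1+|F|)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
We first claim that if $0\ne u\in W$ has finite spectrum, $v\in W$, and $\re v\bar u=0$,
then $v$ is a scalar multiple of $u$. If $v$ has finite spectrum, this follows from the
hypothesis, because $|u+v|=|u-v|$. If $v$ had infinite spectrum,
Lemma~\ref{lem:linearize} would give a short $v'$ with $\re v'\bar u=0$ and spectrum
disjoint from that of $u$, contradicting the finite case.

Now let $|f|=|g|$, where $F=(f,g)$ has infinite spectrum, and let $Q$ be the form \eqref{Q}.
Repeated use of Lemma~\ref{lem:linearize} gives short vectors $P_1,P_2,\dots$, with spectra
disjoint from that of $F$, such that
\[ Q(F,P_i)=0,\qquad Q(P_i,P_j)=0\quad(i\ne j). \]
Pairwise $Q$-orthogonal vectors $z$ with $Q(z,z)\ne0$ are linearly independent over $\R$.
Hence at almost every point, $Q(P_j,P_j)\ne0$ for at most four indices $j$.
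In particular $Q(P_j,P_j)\to0$ in measure. By (W3) there is a short $P$, with spectrum
disjoint from that of $F$, such that $Q(P,P)=Q(F,P)=0$.

By hypothesis, the first of these equations means that $P=(u,zu)$ with $u\ne0$ and $|z|=1$.
The second becomes $\re\big((f-\bar zg)\bar u\big)=0$. By the claim, $f-\bar zg$ is a
multiple of $u$. Their spectra are disjoint, so $f=\bar zg$.
\end{proof}

\medskip
It remains to prove Proposition~\ref{prop:clt}, for which we return to the sequence of finite systems.

\begin{definition}
A sequence of functions $h$ has complexity $m$ if for each $\theta>0$ there are fixed
$a,L'$ and functions $\Psi\in\cF(\lfloor m\rfloor,L')$ with $\lim\norm{h-a\Psi}_2\le\theta$.
If $m\to\infty$, it has complexity $o(m)$ if it has complexity $\rho m$ for each fixed $\rho>0$.
\end{definition}

If $|h|\le1$ one can take $a=1$, by projecting onto the unit disc, and then $h$ is
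within $o(1)$ of $\cN(\lfloor m\rfloor,L)$. In general, (T1) with $f=1$ shows that if $h$ has
complexity $m$ and $\theta>0$, then there is $E\subset\Lambda$ with
\begin{equation}\label{few}
|E|\le C_0m,\qquad\sum_{\lambda\in\Lambda\setminus E}[h]_\lambda^2\le\theta+o(1).
\end{equation}

We use three elementary rules.
First, a linear combination of $m$ of the $\ph_\lambda$, $\lambda\in\Lambda$, with bounded
norm has complexity $m$, since \eqref{Lp} allows it to be truncated.
Second, complexities add when one forms fixed Lipschitz functions of several sequences,
or products in which all factors but one are uniformly bounded.
Third, given coefficients $b_\lambda\in\CC$ with $\norm b_2=O(1)$ and a partition of their
index set into sets $\Gamma$ of cardinality at most $k$, put
\begin{equation}\label{U}
u_\lambda=\re(b_\lambda\ph_\lambda),\qquad U_I=\sum_{\lambda\in I}u_\lambda,\qquad
\sigma_I^2=\sum_{\Gamma\subset I}U_\Gamma^2.
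\end{equation}
Then $\sigma_I^2\le kM^2\sum_{\lambda\in I}|b_\lambda|^2$, and $\sigma_I^2$ has complexity
$o(m)$ whenever $m\to\infty$. Indeed, it is a bounded multiple of an average of uniformly
bounded functions, each involving at most $k$ indices, and a random sample of $r$ of these
approximates the average within $O(r^{-1/2})$ in $L^2$. This is Maurey's empirical method \cite{pisier}.

For a partition of a set $B\subset\Lambda$, define the \emph{cross mass} of $\Psi$ to be
$\sum[\Psi]_{\lambda\nu}^2$, summed over all pairs $\lambda,\nu\in B$ in different classes.
Among the partitions of $B$ into sets of cardinality at most $k$, choose one that minimizes
the supremum of the cross mass over all $\Psi$ with $|\Psi|\le1$. Call it the \emph{optimal partition}.

\begin{lemma}\label{lem:clusters}
Let $m\to\infty$, and let $B\subset\Lambda$ with $|B|\le m$. For the optimal partition of $B$,
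the cross mass is $o(m)$, uniformly over all measurable $\Psi$ with $|\Psi|\le1$.
\end{lemma}

\begin{lemma}\label{lem:onescale}
Let $m,B$ be as in Lemma~\ref{lem:clusters}, with the optimal partition. Let $b\in\CC^B$ satisfy
$\norm b_\infty=O(m^{-1/2})$ and $\norm b_2\le Z$, with $Z$ fixed. If $|\chi|\le1$ and $\chi$
has complexity $m_0$, then
\[ \Big|\int\chi\big(e^{iU_B}-e^{-\sigma_B^2/2}\big)\Big|\le C\norm b_\infty m_0^{1/2}+o(1), \]
where $C$ depends only on $p,M,Z$.
\end{lemma}

We postpone the proofs of both lemmas.

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Fix $Z\ge1$, integers $J,R\ge2$, and $\tau\in(0,1)$. Constants $C$ in this proof may depend
on $Z$, but not on $J,R,\tau$. Rank the coefficients in decreasing order of modulus, and
call $\sum_{\lambda\in I}|c_\lambda|^2$ the mass of a set $I$.
There is a residue class modulo $J$ for which the rank intervals $(R^i,R^{i+1}]$, with $i$
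in that class, have total mass at most $1/J$. Choose $i_0\to\infty$ in this class with
$r=R^{i_0}\le K$, and let $i_j=i_0+jJ$. The ranks beyond $r$ divide into \emph{gaps}
$(R^{i_j},R^{i_j+1}]$ and \emph{blocks} $B_j=(R^{i_j+1},R^{i_{j+1}}]$, of which
$O(\log N)$ are nonempty. Let $\beta_j^2$ be the mass of $B_j$ together with the preceding gap. Then
\begin{equation}\label{flat}
\sum_j\beta_j^2\le1,\qquad|c_\lambda|\le2\beta_jR^{-(i_j+1)/2}\quad(\lambda\in B_j).
\end{equation}
Partition the gaps into singletons, and give each block its optimal partition.

Let $\zeta\in\CC^d$ with $|\zeta|\le Z$, put $b_\lambda=\zeta\cdot c_\lambda$, and use the notation \eqref{U}.
With $q=\min(p,3)$, we will show that
\begin{multline}\label{charfun}
\lim\Big|\int e^{iU_\Lambda}-\int e^{iU_S-\sigma_{\Lambda\setminus S}^2/2}\Big|\\
\le C\big(J^{-1/2}+\tau^{(q-2)/2}+\tau^{-1}R^{-(q-2)/4}\big).
\end{multline}
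The two integrals are the characteristic functions of the laws in the proposition, and
are equicontinuous in $\zeta$. The right-hand side is made small by choosing $J$ and $\tau$,
and then $R$. A diagonal argument in $Z$ and in the accuracy then completes the proof.

Deleting the gaps changes each of the two random vectors by at most $J^{-1/2}$ in $L^2$,
so we delete them. We also ignore blocks with $\beta_j=0$.
Collect consecutive blocks greedily into at most $2/\tau+1$ groups, each of which
either is a single block or satisfies $\sum\beta_j^2\le\tau$.
Following Lindeberg, replace $e^{iU_G}$ by $e^{-\sigma_G^2/2}$ for one group $G$ at a time,
beginning with the last. The error at $G$ is
\begin{equation}\label{step}
\int\chi\big(e^{iU_G}-e^{-\sigma_G^2/2}\big),\qquad\chi=e^{iU_{G^-}-\sigma_{G^+}^2/2},
\end{equation}
where $G^-$ consists of $S$ and the earlier groups, and $G^+$ of the later ones.
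If $G$ begins with $B_a$, then $|\chi|\le1$ and $\chi$ has complexity $m_0=2R^{i_a}$.
For a single block, Lemma~\ref{lem:onescale} and \eqref{flat} bound \eqref{step} by $CR^{-1/2}+o(1)$.

For any other group let $\beta_G^2\le\tau$ be the sum of its $\beta_j^2$.
By Taylor's formula and \eqref{Lp}, \eqref{step} equals
\[ i\int\chi U_G-\frac12\int\chi(U_G^2-\sigma_G^2)+O(\beta_G^q). \]
The remainders add up to $O(\tau^{(q-2)/2})$. The linear term is at most
$\sum_{\lambda\in G}|b_\lambda|[\chi]_\lambda\le CR^{-1/2}+o(1)$ in modulus, by \eqref{few} and \eqref{flat}.
In the quadratic term, \eqref{Lp} allows us to replace $\chi$ by an element of $\cN(m_0,L)$
at distance $o(1)$, which we again denote by $\chi$. We then expand $U_G^2$ over pairs of blocks.

For $j<l$, apply (T1) with $f=U_{B_j}/(Z\beta_j)$ and $m'=R^{i_{j+1}}$.
Since $i_l+1-i_{j+1}\ge l-j$, \eqref{bessel} and \eqref{flat} give
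\[ \Big|\int\chi U_{B_j}U_{B_l}\Big|\le\sum_{\lambda\in B_l}|b_\lambda|[\chi U_{B_j}]_\lambda
\le C\beta_j\beta_l\big(R^{-(l-j)/2}+\delta^{1/8}\big). \]
The sum over $j<l$ is at most $CR^{-1/2}+C\delta^{1/8}\log N=CR^{-1/2}+o(1)$.

For $j=l$, put $\widetilde U=U_{B_j}/\beta_j$, $\widetilde\sigma=\sigma_{B_j}/\beta_j$, and $t=R^{-1/4}$.
Lemma~\ref{lem:onescale}, applied to $\pm t\widetilde U$, gives
\[ \Big|\int\chi\big(\cos t\widetilde U-e^{-t^2\widetilde\sigma^2/2}\big)\Big|\le CtR^{-1/2}+o(1) \]
uniformly in $j$. The integral is
$-\frac12t^2\int\chi(\widetilde U^2-\widetilde\sigma^2)+O(t^q)$. Therefore
\[ \Big|\int\chi(U_{B_j}^2-\sigma_{B_j}^2)\Big|\le\beta_j^2\big(CR^{-(q-2)/4}+o(1)\big). \]
Summing over the blocks and the groups proves \eqref{charfun}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onescale}]
Write $U=U_B$ and $\sigma=\sigma_B$. For $t\in[0,1]$ let $\chi_t=\chi e^{(t^2-1/2)\sigma^2}$,
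which is bounded in terms of $p,M,Z$. We first show that for every union $I$ of clusters,
\begin{equation}\label{decouple}
\Big|\int\Psi U_I\Big|\le C\norm b_\infty m_0^{1/2}+o(1),\qquad\Psi=\chi_te^{2itU_{B\setminus I}}.
\end{equation}
Both $t$ and $I$ may depend on $L$, so this estimate is uniform in them.

The function $\Psi$ involves too many indices for \eqref{few} to be useful.
We construct a function of far fewer indices that has almost the same coefficients on $I$.
Fix $\rho\in(0,1)$. For $\nu\in B\setminus I$ put $v_\nu=2tu_\nu$, and let $\xi_\nu$ be
independent $\{0,1\}$-valued variables with mean $\rho$. Define
\[ \Psi_\xi=\chi_t\exp\Big(\frac{1-\rho}{2\rho}\sum_\nu v_\nu^2+\frac i\rho\sum_\nu\xi_\nu v_\nu\Big). \]
These functions are bounded by a constant $C_\rho$. Since $v_\nu=O(m^{-1/2})$ and
\[ \log(1-\rho+\rho e^{iv/\rho})=iv-\frac{1-\rho}{2\rho}v^2+O_\rho(|v|^3), \]
we have $\E\Psi_\xi=\Psi+o(1)$ uniformly on $X$.
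Changing $\xi_\nu$ changes $\Psi_\xi$ by $\pm i\rho^{-1}v_\nu\Psi_\xi+O_\rho(1/m)$.
The Efron--Stein inequality, applied to each coefficient, and \eqref{bessel} give
\[ \E\sum_{\lambda\in I}[\Psi_\xi-\E\Psi_\xi]_\lambda^2
\le\frac{C_\rho}m\,\E\sum_{\nu\in B\setminus I}\sum_{\lambda\in I}[\Psi_\xi]_{\lambda\nu}^2
+\frac{C_\rho}m. \]
This is $o(1)$ by Lemma~\ref{lem:clusters}. Hence we can choose $\xi$ with at most $2\rho m$
nonzero entries so that $\sum_{\lambda\in I}[\Psi_\xi-\Psi]_\lambda^2=o(1)$.
The function $\Psi_\xi$ then has complexity $m_0+3\rho m$.
Let $E$ be the set given for it by \eqref{few}. On $I\setminus E$ use the comparison with
$\Psi_\xi$, and on $I\cap E$ use \eqref{bessel} for $\Psi$ itself. The result is
\[ \Big|\int\Psi U_I\Big|\le\sum_{\lambda\in I}|b_\lambda|[\Psi]_\lambda
\le C\norm b_\infty(m_0+3\rho m)^{1/2}+Z\theta^{1/2}+o(1), \]
with $C$ independent of $\rho$. Letting $\theta,\rho\to0$ proves \eqref{decouple}.

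Now we argue as in Stein's method. Include each cluster in $I$ independently with
probability $\frac12$. Then, uniformly on $X$,
\begin{align*}
2\,\E\big(U_Ie^{2itU_{B\setminus I}}\big)
&=e^{itU}\Big(U-i\sum_\Gamma U_\Gamma\tan tU_\Gamma\Big)\prod_\Gamma\cos tU_\Gamma\\
&=e^{itU-t^2\sigma^2/2}(U-it\sigma^2)+o(1).
\end{align*}
The function $\Phi(t)=\int\chi\exp\big(itU-(1-t^2)\sigma^2/2\big)$ therefore satisfies
\[ \Phi'(t)=2i\,\E\int\chi_tU_Ie^{2itU_{B\setminus I}}+o(1). \]
The required bound on $\Phi(1)-\Phi(0)$ follows from \eqref{decouple}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clusters}]
The cross mass is at most $4|B|$, so we may assume $m=|B|$. All indices below range over $B$.
The quantity $[\Psi]_{\lambda\nu}^2$ is a sum of four terms, corresponding to the possible
conjugations in $\int\Psi\ph_\lambda\ph_\nu$. They are treated identically, and we suppress
the conjugations. If $|\Psi|\le1$, each row and column of the matrix
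$(\int\Psi\ph_\lambda\ph_\nu)$ has $\ell^2$ norm at most $1$.

\smallskip
\emph{Step 1. If $|\Psi|\le1$ and $\Psi$ has complexity $o(m)$, then for each fixed $\alpha>0$
there is a fixed $\theta>0$ such that the terms with $[\Psi]_{\lambda\nu}\le\theta$
contribute at most $8\alpha m$ to $\sum[\Psi]_{\lambda\nu}^2$.}

Choose $\rho\in(0,1)$ with $3C_0\rho\le\alpha/128$, and put $\theta^2=\rho\alpha$.
Let $a_{\lambda\nu}=\int\Psi\ph_\lambda\ph_\nu$, and let $a'$ retain the entries of modulus at most $\theta$.
Suppose that $\sum|a'_{\lambda\nu}|^2>2\alpha m$. Then at least $\alpha m$ rows satisfy
$v_\lambda:=\sum_\nu|a'_{\lambda\nu}|^2\ge\alpha$.

Let $\xi_\nu$ be independent, equal to $\pm1$ with probability $\rho/2$ each and to $0$ otherwise.
For such a row, $Y=\rho^{-1/2}\sum_\nu\xi_\nu a'_{\lambda\nu}$ satisfies $\E|Y|^2=v_\lambda$ and
$\E|Y|^4\le3v_\lambda^2+\theta^2v_\lambda/\rho\le4v_\lambda^2$.
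Thus $|Y|^2\ge\alpha/2$ with probability at least $1/16$.
Since $Y$ is symmetric and independent of the contribution of the other entries, the function
\[ h=(\rho m)^{-1/2}\Psi\sum_\nu\xi_\nu\ph_\nu \]
satisfies $[h]_\lambda^2\ge\alpha/2m$ with probability at least $1/32$.
We can therefore choose $\xi$ with at most $2\rho m$ nonzero entries so that this inequality
holds for at least $\alpha m/64$ indices $\lambda$. Then $h$ has complexity $3\rho m$, yet
$\sum_{\lambda\notin E}[h]_\lambda^2\ge\alpha^2/256$ whenever $|E|\le3C_0\rho m$.
This contradicts \eqref{few}.

\smallskip
\emph{Step 2. Fix $\beta>0$. If $|\Psi|\le1$ and $\Psi$ has cross mass at least $\beta m$ for some
partition, then some $\Psi'$ of complexity $o(m)$ with $|\Psi'|\le1$ has cross mass at least
$\beta m/16$ for that partition.}

One of the four terms contributes at least $\beta m/4$. For that term, let $a_{\lambda\nu}$ be the
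conjugate of $\int\Psi\ph_\lambda\ph_\nu$ if $\lambda,\nu$ lie in different classes, and $0$ otherwise. Put
\[ g=\frac1m\sum_{\lambda,\nu}a_{\lambda\nu}\ph_\lambda\ph_\nu=\frac1m\sum_\nu\ph_\nu f_\nu,
\qquad f_\nu=\sum_\lambda a_{\lambda\nu}\ph_\lambda. \]
Then $\norm g_1\ge\int\Psi g=\norm a_2^2/m\ge\beta/4$, where $\norm a_2$ is the Hilbert--Schmidt norm.

We claim that $g$ has complexity $o(m)$. Fix $\rho\in(0,1)$ and an integer $r$.
As $\norm{\ph_\nu f_\nu}_2\le M$, random sampling gives an $r$-element set $D\subset B$ such that
$g_D=r^{-1}\sum_{\nu\in D}\ph_\nu f_\nu$ is within $Mr^{-1/2}$ of $g$ in $L^2$. Rewrite this function as
\[ g_D=\sum_\lambda\ph_\lambda h_\lambda,\qquad h_\lambda=\frac1r\sum_{\nu\in D}a_{\lambda\nu}\ph_\nu,
\qquad\sum_\lambda\norm{h_\lambda}_2^2\le\frac1r. \]
Retain each term independently with probability $\rho$, and multiply the retained terms by $1/\rho$.
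The mean squared error is at most $M^2/\rho r$. For a suitable outcome we obtain, within
$2M(\rho r)^{-1/2}$ of $g_D$, a function $r^{-1}\sum_{\nu\in D}\ph_\nu f'_\nu$ in which
$\norm{f'_\nu}_2\le1/\rho$ and at most $2\rho m+r$ indices occur altogether.
By \eqref{Lp} it has complexity $3\rho m$. Since $r$ is arbitrary, so does $g$, proving the claim.

The function $\Psi'=\bar g/(|g|+\beta/8)$ thus has complexity $o(m)$, and
\[ \int\Psi'g\ge\norm g_1-\beta/8\ge\norm a_2^2/2m. \]
By Cauchy--Schwarz, its cross mass is at least $\norm a_2^2/4\ge\beta m/16$.

\smallskip
\emph{Step 3.} Call a graph on $B$ admissible if its edges are the pairs of distinct indices for
which $[\Psi_i]_{\lambda\nu}>\theta_i$ for some $i$, where there are a fixed number of functions
$\Psi_i$ of complexity $o(m)$ with $|\Psi_i|\le1$, and the $\theta_i>0$ are fixed.
Such a graph has bounded degrees. Approximating the $\Psi_i$ by elements of the nets and using
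\eqref{bessel} and (T2), we see that removal of $o(m)$ vertices leaves components of size at most $k$.
Because the degrees are bounded, all but $o(m)$ vertices lie in components of size at most $k$
even before the removal.

Fix $\beta>0$ and begin with the empty graph. Suppose that for the partition into components of
the current graph, some $\Psi$ with $|\Psi|\le1$ has cross mass at least $\beta m$.
Steps 2 and 1 give $\Psi'$ and $\theta$ such that the terms with $[\Psi']_{\lambda\nu}>\theta$
contribute at least $\beta m/32$ to the cross mass of $\Psi'$.
Add all edges with $[\Psi']_{\lambda\nu}>\theta$. The graph remains admissible.
By \eqref{bessel}, at least $\beta m/128$ vertices receive an edge leading out of their old
component. Hence the number of components drops by at least $\beta m/256k-o(m)$.

The process therefore stops after a bounded number of steps, and then all cross masses are at
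most $\beta m$. Breaking the components with more than $k$ vertices into singletons adds only $o(m)$.
As $\beta$ is arbitrary, the lemma follows.
\end{proof}

This completes the proofs of Theorems~\ref{thm:main} and \ref{thm:clt}.

\begin{proof}[Proof of Theorem~\ref{thm:zygmund}]
If the theorem fails, we may suppose that its hypothesis holds with $K=L$, and that there are
$f\in V_\Lambda$ with $\norm f_2=1$ whose limit law has an atom at $0$.
By the hypothesis, no nonzero element of $W$ with finite spectrum vanishes on a set of positive measure.

The same is true of any $F\in W$ with infinite spectrum. Let $D=\{F=0\}$, and in the notation
\eqref{tails} let $D_j=\{|F_{S_j}|\le\norm{T_j}_2^{1/2}\}$.
By Chebyshev's inequality, the measure of $D_j\triangle D$ tends to $0$.
Since $S_j$ is closed, $\int_{D_j}T_j\,\overline{\operatorname{sgn}F_{S_j}}=0$.
On $D$ we have $T_j=-F_{S_j}$, so
\[ \int_{D\cap D_j}|\tau_j|\le\int_{D_j\setminus D}|\tau_j|. \]
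Cauchy--Schwarz now gives $\norm{\one_D\tau_j}_1\to0$.
By Lemma~\ref{lem:extract} some short vector vanishes on $D$, so $D$ is a null set.

Apply Proposition~\ref{prop:clt} to $f$, with the notation \eqref{weights}.
If $\beta\to0$, the limit law is that of the unit vector $f_\infty\in W$, which has no atom at $0$.
Otherwise fix $s\ge k$. Each $P_\Gamma$ satisfies $\mu(|P_\Gamma|\le t_s)\le1/s$, so by Markov's inequality
\[ \sum_\Gamma|f_\Gamma|^2=\beta^2\sum_\Gamma\pi_\Gamma|P_\Gamma|^2\ge\tfrac12\beta^2t_s^2 \]
outside a set of measure at most $2/s$. At such points, the real or the imaginary part of
$\sum g_\Gamma f_\Gamma$ is a Gaussian variable with variance bounded away from zero.
The limit law thus gives mass at most $2/s$ to $\{0\}$. Since $s$ is arbitrary, this is a contradiction.
\end{proof}

\medskip
We finish with the examples, which all use one compactness observation.
Given a sequence of $s$-tuples of integers $(n_1,\dots,n_s)$, their classes in an ultrapower of $\Z$
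generate a torsion-free group, isomorphic to some $\Z^r$. Comparison of moments shows that the
functions $e^{2\pi in_jx}$ converge jointly in law to the corresponding characters of $\mathbb T^r$.
The same holds for characters of cyclic groups whose orders are primes tending to infinity.

\begin{proof}[Proof of Example~\ref{ex:dilates}]
The frequencies $l(2Dj+1)$ with $1\le l\le D$ are distinct, so the $\ph_j$ form a bounded
orthonormal system. We show that for each $s$, the spans of any $s$ of them satisfy $L^2$-SPR with
a common constant. Theorem~\ref{thm:main} then applies.

Otherwise there is a sequence of normalized pairs with $\norm{\,|f|-|g|\,}_2\to0$, each in the span
of $s$ of the $\ph_j$. In the limit we obtain nonzero orthogonal trigonometric polynomials $a,b$ on
some $\mathbb T^r$ such that
\[ \Big|\sum_l\alpha_la(lx)\Big|^2=\Big|\sum_l\alpha_lb(lx)\Big|^2. \]
Reduction modulo $2D$ defines a homomorphism $\Z^r\to\Z/2D\Z$ that takes the value $1$ on all
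frequencies of $a$ and $b$. Let $l_0$ and $l_1$ be the least and greatest indices with
$\alpha_l\ne0$. They differ because $|P|$ is not constant.
Comparing the parts of the two sides with frequencies in the class $l_1-l_0$ gives
\[ a(l_1x)\overline{a(l_0x)}=b(l_1x)\overline{b(l_0x)}. \]
Let $u=a/b$, which is finite and nonzero almost everywhere. Each of the bounded functions $v=u/|u|$
and $v=\arctan\log|u|$ satisfies one of the equations $v(l_1x)=\pm v(l_0x)$.
If such a function had a nonzero Fourier coefficient at $n\ne0$, it would have coefficients of
the same modulus at $(l_1/l_0)^jn$ for all $j\ge0$, which is impossible.
Thus $u$ is constant, contradicting $a\perp b$.
\end{proof}

The real sine series of \cite[Example 3]{CPT} have a similar counterpart, with no arithmetic
condition on the frequencies.

\begin{example}\label{ex:sines}
Let $n_1,\dots,n_N$ be any distinct positive integers, let $\ph_j(x)=2^{1/2}\sin(2\pi n_jx)$, and let $\K=\R$.
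For large $N$, \eqref{main} holds with probability at least $1-\kappa$, with a constant depending only on $p$ and $\kappa$.
\end{example}

Indeed, real trigonometric polynomials on $\mathbb T^r$ with $f^2=g^2$ satisfy $f=\pm g$,
so the same compactness argument supplies the constants $C_s$.

\begin{example}\label{ex:exp}
Let the $\ph_j$ be any $N$ distinct characters of $\mathbb T$, or all the characters of $\Z/N\Z$ with $N$ prime.
For each $\gamma>0$ and all large $N$, \eqref{zygmund} holds with probability at least $1-\kappa$, with
$c$ depending only on $p,\kappa,\gamma$.
\end{example}

Here the numbers $t_s$ exist by compactness, because the zero set of a nonzero trigonometric
polynomial on $\mathbb T^r$ is null. In the cyclic case they are valid once $N$ is large in terms
of $s$, which suffices. In particular, in the Fourier matrix of large prime order $N$, a random set
of about $N^{1-\varepsilon}$ columns remains well conditioned, with probability at least $1-\kappa$,
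on every set of at least $\gamma N$ rows.

\medskip\noindent{\bf Remark.}\
The proofs give no explicit values for $K$, $C$, or $c$. Like Bourgain's theorem for general
systems, our results concern finite systems and are uniform in $N$. They make no assertion about
the closed span of a random subsequence of an infinite system.

\end{document}
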